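# Open Chains and the Worst-Case Convergence Rate of the Diagonal Similarity Algorithm for Nonnegative Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract**

A number $\Lambda$, the open chain length, is attached to the off-diagonal zero pattern of a nondiagonal nonnegative tensor. Let $R$ be the largest slice sum of the tensor. After $k$ steps of the diagonal similarity algorithm with shift $R$, the largest slice sum is shown to exceed the $H$-spectral radius by at most $CR(\Lambda/k)\log(2+k/\Lambda)$. The constant $C$ is absolute, no irreducibility is assumed, and a similar bound holds for every fixed positive shift. Conversely, for every pattern and every $k$, some tensor has error at least $R\min\{1,\Lambda/k\}/7$ under every sequence of nonnegative shifts. The worst-case number of steps needed for error $\varepsilon R$ is therefore $\Lambda/\varepsilon$, up to a factor $O(\log(1/\varepsilon))$. For order $m\ge3$, dimension $n$ and fixed $\varepsilon<1/7$, it has exact order $(m-1)^{n-1}$.

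**Keywords:** nonnegative tensor; $H$-spectral radius; diagonal similarity; shift parameter; iteration complexity; open chain

## 1. Introduction

Much of Perron–Frobenius theory carries over from matrices to nonnegative tensors, and so do the basic iterations for the Perron root. Let $\mathcal A=(a_{i_1\cdots i_m})\in\mathbb R_+^{[m,n]}$ be a nonnegative tensor of order $m\ge2$ and dimension $n$. A real number $\lambda$ is an $H$-eigenvalue of $\mathcal A$ if some real $x\ne0$ satisfies

$$\sum_{i_2,\dots,i_m=1}^n a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m}=\lambda x_i^{m-1},\qquad i=1,\dots,n.$$

The largest modulus of an $H$-eigenvalue is the $H$-spectral radius $\rho=\rho(\mathcal A)$.

In 2009, Ng, Qi and Zhou [1] extended the power method to this problem, and in 2010 Liu, Zhou and Ibrahim [2] added a shift. Explicit linear rates followed for essentially positive [3], weakly positive [4] and generalized weakly positive tensors [5]. R-linear convergence for weakly primitive tensors was proved in [6,7]. In 2022, Lins [8] proved it whenever the normalized iterates tend to a positive eigenvector.

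In 2026, Wang and Lyu [9] studied the shifted method as a sequence of diagonal similarities. They observed that the product of the entries on an *index-cyclic chain* is constant during the iteration, and deduced an explicit linear rate for index-cyclic symmetric positive tensors. They also asked how the shift should be chosen.

These linear rates degenerate as entries tend to zero. Sublinear bounds are known for related iterations: $O(k^{-1/2})$ for the damped power method of Gaubert and Stott [10], and $O(k^{-1})$ for anchored value iteration [11]. Their constants are proportional to the initial distance from a solution, which is also unbounded on a fixed zero pattern. Thus none of these results says how many steps suffice for all tensors with a given pattern.

We answer this question up to a logarithm of the accuracy. The answer is governed by the chains that do not close. If $\Lambda$ is the greatest length of such a chain (Definition 3) and $\bar r^{(k)}$ is the largest slice sum after $k$ steps with shift $\gamma>0$, then

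$$0\le \bar r^{(k)}-\rho\le 1800\,\frac{(\bar r^{(0)}+\gamma)^2}{\gamma}\cdot\frac{\Lambda}{k}\log_2\Big(2+\frac k\Lambda\Big).$$

This holds for reducible tensors too. It involves no lower bound on the entries, no spectral gap and no eigenvector, and $m$ and $n$ enter only through $\Lambda$. For every pattern, no sequence of nonnegative shifts improves the worst-case order $\Lambda/k$ when $k\ge\Lambda$.

The closest earlier result known to us concerns matrices in continuous time. It is the steepest increase theorem, conjectured by O'Cinneide [12] and proved by Yao [13]: if $f$ is a phase-type density of order $n$, then $f(t)/t^{n-1}$ is nonincreasing. That theorem is exact and has no logarithm. Our bound applies to nonlinear iterations, and for matrices it replaces $n-1$ by the length of the longest path.

Section 2 collects notation and tools. Section 3 introduces open chains and proves the upper and lower bounds. Section 4 evaluates $\Lambda$ for several families, and Section 5 states what remains open.

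## 2. Related Definitions and Preliminary Results

Write $\langle n\rangle=\{1,\dots,n\}$ and $d=m-1$, and let $e_1,\dots,e_n$ be the coordinate vectors. A position $\alpha=(i_1,\dots,i_m)$ lies in slice $i_1$ and has trailing indices $i_2,\dots,i_m$.

**Definition 1.** The *pattern* $\mathcal P$ of $\mathcal A$ is the set of positions $\alpha$ with $a_\alpha>0$ whose indices are not all equal. Its part in slice $i$ is $\mathcal P_i$. For $\alpha\in\mathcal P$, put

$$\delta_\alpha=\frac1d(e_{i_2}+\dots+e_{i_m})-e_{i_1}.$$

The pattern does not restrict the diagonal entries. We assume throughout that $\mathcal P\neq\emptyset$.

For $y\in\mathbb R^n$ and $D=\operatorname{diag}(\exp(y_i/d))$, the diagonally similar tensor $D^{-d}\cdot\mathcal A\cdot D$ has the same diagonal as $\mathcal A$ and has entries $a_\alpha\exp(\delta_\alpha\cdot y)$ on $\mathcal P$. Its slice sums are

$$r_i(y)=a_{i\cdots i}+\sum_{\alpha\in\mathcal P_i}a_\alpha\exp(\delta_\alpha\cdot y).$$

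**Theorem 1** (Collatz–Wielandt formula; see [6] and [14, Equation (2.6)]). *Every nonnegative tensor satisfies $\rho=\inf_y\max_i r_i(y)$.*

**Definition 2.** Weights $c_\alpha\ge0$ on $\mathcal P$ are *balanced* if $\sum_\alpha c_\alpha\delta_\alpha=0$.

The chains of [9] are balanced families with unit weights and at most one entry in each slice. General balanced weights appear as occupation measures in the work of Friedland and Gaubert [15], whose Markov chain interpretation we use below.

**Theorem 2** (Gordan). *If no nontrivial nonnegative combination of the vectors $v_1,\dots,v_s$ vanishes, then some $g$ satisfies $v_j\cdot g<0$ for all $j$.*

**Lemma 1.** *Let $p_0,\dots,p_s>0$ have sum $1$, with $p_0\ge\beta>0$. For real $x_j$ and $|\epsilon_j|\le\beta$,*

$$\log\Big(p_0+\sum_{j\ge1}p_j\exp x_j\Big)\ge\sum_{j\ge1}p_j(1+\epsilon_j)x_j-\frac1\beta\sum_{j\ge1}p_j\epsilon_j^2 .$$

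**Proof.** The numbers $q_j=p_j(1+\epsilon_j)$ for $j\geq 1$ and $q_0=p_0-\sum_{j\ge1}p_j\epsilon_j$ form a probability vector. By Jensen's inequality, the left side is at least $\sum_{j\ge1}q_jx_j-\sum_{j\ge0}q_j\log(q_j/p_j)$. By $\log t\le t-1$ and the Cauchy–Schwarz inequality,

$$\sum_{j\ge0}q_j\log\frac{q_j}{p_j}\le\sum_{j\ge0}\frac{(q_j-p_j)^2}{p_j}\le\Big(1+\frac{1-p_0}{p_0}\Big)\sum_{j\ge1}p_j\epsilon_j^2.\qquad\square$$

## 3. Algorithm and Its Convergence

We begin with the parameter that governs the rate.

**Definition 3.** Let $I\subset\langle n\rangle$ be nonempty, and choose $\alpha_i\in\mathcal P_i$ for each $i\in I$. Consider the random walk that moves from $i\in I$ to one of the $d$ trailing indices of $\alpha_i$, chosen uniformly with multiplicity, and stops on leaving $I$. The family $(\alpha_i)_{i\in I}$ is an *open chain* if the walk can leave $I$ from every starting index.

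The expected exit times $h_i$ are then the unique solution of

$$\delta_{\alpha_i}\cdot h=-1\quad(i\in I),\qquad h_i=0\quad(i\notin I).$$

The *length* of the chain is $\max_i h_i$. The *open chain length* $\Lambda=\Lambda(\mathcal P)$ is the greatest length of an open chain.

A single position of $\mathcal P$ is an open chain, so $\Lambda\ge1$. For a matrix the walk is deterministic, and $\Lambda$ is the number of arcs in a longest directed path.

**Proposition 1.** *Every pattern satisfies $\Lambda\le d+d^2+\dots+d^{n-1}$. Equality holds for positive tensors.*

**Proof.** Given an open chain, relabel the indices so that $h_1\ge\dots\ge h_n=0$, and put $g_j=h_1-h_j$. We claim that $g_{j+1}\le d(g_j+1)$. This is clear if $h_j=0$. Otherwise $\{1,\dots,j\}\subset I$, so some $\alpha_i$ with $i\le j$ has a trailing index greater than $j$. Then

$$h_j\le h_i\le1+\frac{(d-1)h_1+h_{j+1}}d,$$

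which is the claim. Since $g_1=0$ and $g_n=h_1$, the bound follows.

For the chain $\alpha_i=(i,i+1,1,\dots,1)$, $1\le i<n$, the defining equations read $g_{i+1}=d(g_i+1)$. This gives equality. $\square$

Entries of this last form were used in [14, Section 8.3] to construct very large Perron vectors.

The next lemma is a tensor version of erasing the loops of a walk.

**Lemma 2.** *Let $J_\alpha\ge0$ satisfy $\sum_\alpha J_\alpha\delta_\alpha=\mu-\mu'$, where $\mu$ and $\mu'$ are probability vectors. Then there are weights $0\le A_\alpha\le J_\alpha$ such that $J-A$ is balanced and $\sum_\alpha A_\alpha\le\Lambda$.*

**Proof.** Among all $0\le A\le J$ with $J-A$ balanced, take one of least total weight. Let $\mathcal Q$ be its support, which we may assume is nonempty. No nonzero balanced weights are supported in $\mathcal Q$, since a small multiple of them could be subtracted from $A$.

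By Theorem 2, after scaling and adding a constant vector, there is $h\ge0$ with $\delta_\alpha\cdot h\le-1$ for all $\alpha\in\mathcal Q$. Choose such an $h$ with least coordinate sum, and let $I=\{i:h_i>0\}$.

For each $i\in I$, some $\alpha_i\in\mathcal Q\cap\mathcal P_i$ has $\delta_{\alpha_i}\cdot h=-1$. Otherwise $h_i$ could be lowered, because doing so cannot violate a constraint from another slice.

These positions form an open chain. Indeed, if the walk could not leave some nonempty $I'\subset I$, an index $i$ minimizing $h$ on $I'$ would have $\delta_{\alpha_i}\cdot h\ge0$. Hence $0\le h_i\le\Lambda$ for all $i$, and

$$\sum_\alpha A_\alpha\le-\sum_\alpha A_\alpha\,\delta_\alpha\cdot h=(\mu'-\mu)\cdot h\le\Lambda.\qquad\square$$

The following is the iteration of [9, Algorithm 2], without its stopping test and a scalar normalization that cancels.

> **Algorithm 1: Diagonal similarity algorithm**
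>
> **Step 0.** Given $\mathcal A^{(0)}=\mathcal A$ and $\gamma>0$, set $k:=0$.
>
> **Step 1.** Compute the slice sums $r_i^{(k)}$ of $\mathcal A^{(k)}$ and $\bar r^{(k)}=\max_i r_i^{(k)}$.
>
> **Step 2.** Set $D_k=\operatorname{diag}\big((r_i^{(k)}+\gamma)^{1/d}\big)$ and $\mathcal A^{(k+1)}=D_k^{-d}\cdot\mathcal A^{(k)}\cdot D_k$. Increase $k$ by one and return to Step 1.

This is equivalent to the shifted power method started from the all-ones vector. Any other positive start amounts to an initial diagonal similarity, which preserves $\mathcal P$.

Put $f_i(y)=\log(r_i(y)+\gamma)$ and define

$$y(0)=0,\qquad y(t+1)=y(t)+f(y(t)).$$

Then $r_i^{(t)}=r_i(y(t))$. As in [9, Lemma 1],

$$\rho\le\bar r^{(t+1)}\le\bar r^{(t)}.\tag{1}$$

The first inequality follows from Theorem 1. The second holds because one step multiplies each entry in slice $i$ of $\mathcal A^{(t)}+\gamma\mathcal I$ by at most $(\bar r^{(t)}+\gamma)/(r_i^{(t)}+\gamma)$. Here $\mathcal I$ is the identity tensor.

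From now on, let

$$R=\bar r^{(0)},\qquad\beta=\frac{\gamma}{R+\gamma}.$$

For $\alpha\in\mathcal P_i$, set

$$p_\alpha(t)=\frac{a_\alpha^{(t)}}{r_i^{(t)}+\gamma},\qquad p_{i0}(t)=1-\sum_{\alpha\in\mathcal P_i}p_\alpha(t)\ge\beta .$$

For every $z\in\mathbb R^n$,

$$\exp\big(f_i(z)-f_i(y(t))\big)=p_{i0}(t)+\sum_{\alpha\in\mathcal P_i}p_\alpha(t)\exp\big(\delta_\alpha\cdot(z-y(t))\big).\tag{2}$$

Fix $k$. We trace the largest slice sum at step $k$ backward through the iteration. Let $\mu(k+1)=e_{i_*}$, where $r_{i_*}^{(k)}=\bar r^{(k)}$. For $t=k,\dots,0$, define

$$J_\alpha(t)=\mu_i(t+1)\,p_\alpha(t)\quad(\alpha\in\mathcal P_i),\qquad\mu(t)=\mu(t+1)+\sum_\alpha J_\alpha(t)\delta_\alpha.\tag{3}$$

Each $\mu(t)$ is a probability vector, and $\sum_\alpha J_\alpha(t)\le1$. To compare two times $t$ and $u$, put

$$x_\alpha(t,u)=\delta_\alpha\cdot(y(u)-y(t)),\qquad M(t,u)=\mu(t)\cdot(y(u)-y(t)),$$

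$$G(t,u)=\mu(t+1)\cdot\big(f(y(u))-f(y(t))\big)-\sum_\alpha J_\alpha(t)x_\alpha(t,u).$$

By Lemma 2, the weights $J$ in any time interval are balanced apart from a total weight of at most $\Lambda$. The invariance used in [9] does not apply to them directly, because their entries are taken at different times. The quantity $G$ measures this defect.

**Lemma 3.** *Let $0\le t\le k$ and $u\ge0$.*

*(a) If $0\le c_\alpha\le J_\alpha(t)$ and $0<\theta\le\beta$, then*

$$\sum_\alpha c_\alpha|x_\alpha(t,u)|\le\frac{G(t,u)}\theta+\frac\theta\beta\sum_\alpha c_\alpha .$$

*In particular, $G(t,u)\ge0$.*

*(b) $M(t+1,u+1)=M(t,u)+G(t,u)$.*

*(c) $\mu(t+1)\cdot f(y(t))\ge\log(\bar r^{(k)}+\gamma)$.*

**Proof.** (a) Apply Lemma 1 to (2) with $z=y(u)$ and $\epsilon_\alpha=\theta\operatorname{sgn}(x_\alpha)c_\alpha/J_\alpha$, taking $\epsilon_\alpha=0$ if $J_\alpha=0$. Multiply by $\mu_i(t+1)$, sum over $i$, and use $J_\alpha\epsilon_\alpha^2\le\theta^2c_\alpha$.

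(b) The recursion for $y$ gives

$$M(t+1,u+1)=\mu(t+1)\cdot(y(u)-y(t))+\mu(t+1)\cdot\big(f(y(u))-f(y(t))\big).$$

By (3), the first term equals $M(t,u)-\sum_\alpha J_\alpha(t)x_\alpha(t,u)$.

(c) The left side equals $-M(t+1,t)$, which is nonincreasing in $t$ by (a) and (b). At $t=k$ it equals the right side. $\square$

In the next two lemmas, put $\ell=\log_2(2+k/\Lambda)$ and assume that

$$\beta k\ge64\Lambda\ell.\tag{4}$$

Let $B$ be the largest power of two not exceeding $\beta k/(32\ell)$. Then

$$\Lambda\le\frac{\beta k}{64\ell}<B\le\frac{\beta k}{32\ell}\le\frac k{32}.\tag{5}$$

For $2\le N\le B$ and $0\le t\le k+1-N$, define

$$L_N=\min\{\Lambda,N\},\qquad E_N(t)=\sum_{u,v=t}^{t+N-1}G(u,v).$$

Finally, let $t_1=\lceil k/4\rceil$ and $t_2=\lfloor3k/4\rfloor$. The main estimate says that the defect is small in the middle of the run, at every scale $N\le B$.

**Lemma 4.** *Under (4), for $2\le N\le B$,*

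$$\sum_{t=t_1}^{t_2-1}E_N(t)\le\frac{128N^3L_N}{\beta k}.$$

**Proof.** Write $L=L_N$.

(I) *A monotone quantity.* For $0\le u<v\le k+1$ and $0\le t\le k+2-N$, let

$$S(u,v)=M(u,v)+M(v,u)=(\mu(u)-\mu(v))\cdot(y(v)-y(u)),$$

$$q(t)=\frac1{N^3}\sum_{t\le u<v\le t+N-1}S(u,v).$$

By Lemma 3(b) and $G(u,u)=0$,

$$q(t+1)-q(t)=E_N(t)/N^3\ge0.\tag{6}$$

Every $f_i(y(t))$ lies in $[\log\gamma,\log(R+\gamma)]$. Hence $|S(u,v)|\le(v-u)\log(1/\beta)$, and so $|q(t)|\le1/\beta$.

(II) *Its size is controlled by its increment.* Let $0<v-u<N$. By (3), Lemma 2 applies to the weights $\sum_{w=u}^{v-1}J_\alpha(w)$. Distribute the resulting weights over the times $w$ in proportion to $J_\alpha(w)$. This gives $0\le A_\alpha(w)\le J_\alpha(w)$ with

$$\sum_{w,\alpha}A_\alpha(w)\delta_\alpha=\mu(u)-\mu(v),\qquad\sum_{w,\alpha}A_\alpha(w)\le L.$$

Therefore $S(u,v)=\sum_{w,\alpha}A_\alpha(w)\big(x_\alpha(w,v)-x_\alpha(w,u)\big)$. For $0<\theta\le\beta$, Lemma 3(a) yields

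$$|S(u,v)|\le\frac1\theta\sum_{w=u}^{v-1}\big(G(w,u)+G(w,v)\big)+\frac{2\theta L}\beta .$$

Sum over $t\le u<v\le t+N-1$. Each term of $E_N(t)$ occurs at most $N$ times. Writing $H=N/\theta$ and using (6), we obtain

$$|q(t)|\le H\big(q(t+1)-q(t)\big)+\frac L{\beta H}\tag{7}$$

for every $H\ge N/\beta$ and $0\le t\le k+1-N$.

(III) *It is rarely large.* Put $\xi=64L/(\beta k)$ and $H_j=\max\{N/\beta,\,2^{-j}k/32\}$ for $j\ge0$. If $2^j\xi\le|q(t)|<2^{j+1}\xi$, then (7) with $H=H_j$ gives

$$q(t+1)-q(t)\ge\frac{2^j\xi}{2H_j}.$$

Since $q$ is nondecreasing, for each sign of $q(t)$ the number of such times is at most

$$2H_j+1\le 3N/\beta+2^{-j}k/16.$$

Because $|q|\le1/\beta$, at most $\log_2(k/L)$ values of $j$ occur.

Moreover, $N\log_2(k/L)\le B\ell$. This is clear if $N\ge\Lambda$. If $N<\Lambda$, it follows from (5), because $x\log_2(k/x)$ increases on $(0,k/32]$.

Thus the number of $t\in[0,k+1-N]$ with $q(t)\ge\xi$ is at most

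$$\frac{3B\ell}\beta+\frac k8\le\frac{7k}{32}.$$

The same bound holds for the times with $q(t)\le-\xi$.

Each of $[0,t_1]$ and $[t_2,k+1-N]$ contains more than $7k/32$ integers. By monotonicity, $q(t_1)>-\xi$ and $q(t_2)<\xi$. Summing (6) completes the proof. $\square$

The next lemma bounds the error by the defect.

**Lemma 5.** *Assume (4). Let $\rho<c\le R$ and $\kappa=1+\log\frac{R+\gamma}{c+\gamma}$. For $0\le s\le k+1-B$,*

$$B\log\frac{\bar r^{(k)}+\gamma}{c+\gamma}\le\kappa\Lambda+\sum_{N=2,4,\dots,B}\ \sum_{j=0}^{B/N-1}\left(\frac{k}{N^2}E_N(s+jN)+\frac{2NL_N}{\beta k}\right),$$

*where $N$ runs over powers of two.*

**Proof.** (I) *Decomposition by scales.* Bisect $W=\{s,\dots,s+B-1\}$ repeatedly into dyadic intervals $U$. We define weights $A^U_\alpha(t)$ for $t\in U$, beginning with $A^U=J$ on single times.

For a longer $U$, combine the weights of its two halves, apply Lemma 2 to their sum over time, and reduce them proportionally as in Lemma 4. Call the result $A^U$ and the removed part $C^U$. Lemma 2 applies at each stage because removing balanced weights preserves

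$$\sum_{t\in U,\,\alpha}A_\alpha^U(t)\delta_\alpha=\mu(\min U)-\mu(\max U+1).$$

Every $A^U$ has total weight at most $\min\{\Lambda,|U|\}$. Hence, for $|U|=N\ge2$,

$$0\le C^U\le J,\qquad\sum_{t\in U,\,\alpha}C^U_\alpha(t)\delta_\alpha=0,\qquad\sum_{t\in U,\,\alpha}C_\alpha^U(t)\le2L_N.\tag{8}$$

Also $J_\alpha(t)=A^W_\alpha(t)+\sum_{U\ni t}C^U_\alpha(t)$, where the sum is over intervals with $|U|\ge2$.

(II) *Comparison with the spectral radius.* By Theorem 1, there is $z$ with $f_i(z)\le\lambda:=\log(c+\gamma)$ for all $i$. Fix $t\in W$ and $i$ with $\mu_i(t+1)>0$. For $\alpha\in\mathcal P_i$, put

$$p'_\alpha=\frac{J_\alpha(t)-A^W_\alpha(t)}{\mu_i(t+1)},\qquad\sigma=\sum_{\alpha\in\mathcal P_i}\big(p_\alpha(t)-p'_\alpha\big)<1,\qquad X=\sum_{\alpha\in\mathcal P_i}p'_\alpha\,\delta_\alpha\cdot(z-y(t)).$$

Replacing $p_\alpha(t)$ by $p'_\alpha$ in (2) and applying Jensen's inequality gives

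$$\exp\big(\lambda-f_i(y(t))\big)\ge(1-\sigma)\exp\frac X{1-\sigma}.$$

Since $-(1-\sigma)\log(1-\sigma)\le\sigma$, it follows that

$$f_i(y(t))-\lambda\le\sigma\big(1+f_i(y(t))-\lambda\big)-X\le\kappa\sigma-X.$$

Multiply by $\mu_i(t+1)$, sum over $i$ and $t\in W$, and use Lemma 3(c). We obtain

$$B\log\frac{\bar r^{(k)}+\gamma}{c+\gamma}\le\kappa\Lambda+\sum_U\ \sum_{t\in U,\,\alpha}C^U_\alpha(t)\,\delta_\alpha\cdot(y(t)-z).\tag{9}$$

(III) *Elimination of $z$.* By (8), the term of (9) belonging to $U$ does not depend on $z$. Replace $z$ in that term by $y(u)$, and average over $u\in U$. With $N=|U|$, apply Lemma 3(a) with $\theta=N/k\le\beta$. The term is at most

$$\frac1N\sum_{t,u\in U}\sum_\alpha C^U_\alpha(t)|x_\alpha(t,u)|\le\frac k{N^2}E_N(\min U)+\frac{2NL_N}{\beta k}.\qquad\square$$

We can now prove the main result.

**Theorem 3.** *Let $\mathcal A\in\mathbb R_+^{[m,n]}$ be nondiagonal, with largest slice sum $R$ and open chain length $\Lambda$. For every fixed $\gamma>0$ and every $k\ge1$, Algorithm 1 satisfies*

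$$0\le\bar r^{(k)}-\rho(\mathcal A)\le1800\,\frac{(R+\gamma)^2}\gamma\cdot\frac\Lambda k\log_2\Big(2+\frac k\Lambda\Big).$$

**Proof.** The right side equals $1800(R+\gamma)\Lambda\ell/(\beta k)$. If (4) fails, this exceeds $R$, and (1) gives the result. So assume (4) and $\bar r^{(k)}>\rho$. Take $c=(\rho+\bar r^{(k)})/2$.

Average Lemma 5 over $s=t_1,\dots,t_2-B$. By (4) and (5), there are at least $k/3$ such values. Every argument $s+jN$ lies in $[t_1,t_2-1]$. By Lemma 4, for fixed $N$ and $j$, the average of $E_N(s+jN)$ is at most $384N^3L_N/(\beta k^2)$. Dividing by $B$ gives

$$\log\frac{\bar r^{(k)}+\gamma}{c+\gamma}\le\frac{\kappa\Lambda}B+\frac{386}{\beta k}\sum_{N=2,4,\dots,B}L_N .$$

By (5), the last sum is at most $2\Lambda+\Lambda(1+\log_2(B/\Lambda))\le\Lambda\ell$, and $1/B\le64\ell/(\beta k)$. Since $\kappa\ge1$,

$$\log\frac{\bar r^{(k)}+\gamma}{c+\gamma}\le450\,\kappa\,\frac{\Lambda\ell}{\beta k}.$$

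The left side is at least

$$\frac{\bar r^{(k)}-c}{\bar r^{(k)}+\gamma}\ge\frac{\bar r^{(k)}-\rho}{4(c+\gamma)}.$$

Finally, $1+\log x\le x$ gives $\kappa(c+\gamma)\le R+\gamma$, and the theorem follows. $\square$

**Remark 1.** The bound is smallest at $\gamma=R$, where it reads

$$\bar r^{(k)}-\rho\le7200\,R\,\frac\Lambda k\log_2\Big(2+\frac k\Lambda\Big).\tag{10}$$

Let $a=\min_i a_{i\cdots i}$. Replacing $(\mathcal A,\gamma)$ by $(\mathcal A-a\mathcal I,\gamma+a)$ changes neither the matrices $D_k$ nor the error. Hence Theorem 3 also holds for every $\gamma>-a$, with the factor $(R+\gamma)^2/(\gamma+a)$. This covers the negative shifts allowed in [9], and the factor is then smallest at $\gamma=R-2a$.

Next we show that $\Lambda$ is the correct parameter for every pattern, even when the shift may change from step to step.

**Theorem 4.** *Let $\mathcal P$ be a nonempty pattern and $k\ge1$. There is a tensor with pattern $\mathcal P$ and positive diagonal such that, for every sequence of shifts $\gamma_0,\dots,\gamma_{k-1}\ge0$,*

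$$\bar r^{(k)}-\rho\ge\frac R7\min\Big\{1,\frac\Lambda k\Big\}.$$

**Proof.** Take an open chain $(\alpha_i)_{i\in I}$ with $h_b=\Lambda$ for some $b\in I$, and put $\eta=\min\{1,\Lambda/k\}$. Give the diagonal entries the value $1$ and the chain entries the value $\eta$. Give any remaining positions of $\mathcal P$ positive values of total at most $\zeta$. Then $R\le1+\eta+\zeta$. Theorem 1 with $y=4h$ gives

$$\rho\le1+\eta\exp(-4)+\zeta\exp(4\Lambda).$$

The proof of (1) applies to each step separately, so $1\le r_i^{(t)}\le R$. The coordinates $y_i(k)=\sum_{t<k}\log(r_i^{(t)}+\gamma_t)$ therefore differ from each other by at most $k(R-1)$.

Start the walk of the chain at $b$. Let $w_i$ be its expected number of visits to $i\in I$, and let $\pi$ be its exit distribution. Summing its expected increments gives

$$\sum_{i\in I}w_i\delta_{\alpha_i}=\pi-e_b,\qquad\sum_{i\in I}w_i=\Lambda.$$

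Hence some $i\in I$ has $\delta_{\alpha_i}\cdot y(k)\ge-k(R-1)/\Lambda$. Consequently,

$$\bar r^{(k)}\ge1+\eta\exp(-1-k\zeta/\Lambda).$$

None of these bounds depends on the shifts. Since $\exp(-1)-\exp(-4)>1/3$, a sufficiently small $\zeta$ gives $\bar r^{(k)}-\rho\ge\eta/3$ and $R\le7/3$. $\square$

**Corollary 1.** *Let $0<\varepsilon<1/7$. Let $K(\mathcal P,\varepsilon)$ be the least $k$ such that Algorithm 1 with $\gamma=R$ gives $\bar r^{(k)}-\rho\le\varepsilon R$ for all tensors with pattern $\mathcal P$. For an absolute constant $C$,*

$$\frac\Lambda{7\varepsilon}\le K(\mathcal P,\varepsilon)\le C\,\frac\Lambda\varepsilon\log\frac1\varepsilon.$$

*The lower bound holds for every rule that chooses nonnegative shifts. For fixed $\varepsilon$ and $m\ge3$, the worst case over $\mathbb R_+^{[m,n]}$ is $\Theta((m-1)^{n-1})$ steps. The same holds over the index-cyclic symmetric positive tensors.*

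**Proof.** The two bounds follow from (10) and Theorem 4. For $d\ge2$, the maximum in Proposition 1 lies between $d^{n-1}$ and $2d^{n-1}$. It is attained by the full pattern, for which Theorem 4 produces a positive tensor. Positive tensors are index-cyclic symmetric positive [9, Remark 1]. $\square$

The usual stopping test compares the largest and smallest slice sums, and on a reducible tensor it may never be met. Inequality (10) supplies a replacement.

> **Algorithm 2: Restarted diagonal similarity algorithm**
>
> **Step 0.** Given $\mathcal A$, $0<\varepsilon<1/7$ and any $\Lambda'\ge\Lambda$, let $K$ be the least positive integer with $7200(\Lambda'/K)\log_2(2+K/\Lambda')\le\varepsilon/2$.
>
> **Step 1.** Set $\gamma$ equal to the current largest slice sum.
>
> **Step 2.** Perform $K$ steps of Algorithm 1 on the current tensor. If the largest slice sum falls to $\gamma/2$ or below, return to Step 1 at once.
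>
> **Step 3.** Output the current largest slice sum $r$.

**Theorem 5.** *If $\mathcal A$ is nondiagonal and $\rho>0$, then Algorithm 2 stops after*

$$O\Big(\Lambda'\Big(\log\frac R\rho+\frac1\varepsilon\log\frac1\varepsilon\Big)\Big)$$

*diagonal similarities, and $(1-\varepsilon)r\le\rho\le r$.*

**Proof.** The function $x\log_2(2+1/x)$ is increasing, so (10) holds with $\Lambda'$ in place of $\Lambda$. A completed run has $r>\gamma/2$, and therefore $0\le r-\rho\le\varepsilon\gamma/2\le\varepsilon r$.

Each restart at least halves $\gamma$, and always $\gamma\ge\rho$. Thus at most $\log_2(R/\rho)$ runs have $\gamma\ge4\rho$. Each of them ends within $O(\Lambda')$ steps, because an error of at most $\gamma/4$ forces a restart. There are at most two other runs, each of at most $K$ steps. $\square$

## 4. Examples

The examples below are evaluated exactly.

**Example 1.** In [9, Example 2], the positive entries are $a_{ii_0i\cdots i}$ and $a_{i_0\cdots i_0i}$ for $i\ne i_0$. The walk of an open chain spends an average of $d$ steps at an index and then moves along an edge of the star centered at $i_0$. It cannot return to an index it has left, since it would then be trapped. Thus $\Lambda=2(m-1)$ for $n\ge3$. With $\gamma=R$, error $\varepsilon R$ is reached in $O(m\varepsilon^{-1}\log\varepsilon^{-1})$ steps, whatever the dimension and the values of the entries.

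**Example 2.** Let $T$ be an $m$-uniform hypergraph whose vertex–edge incidence graph is a tree, and let its longest path have $s$ edges. Suppose that the indices of every position in $\mathcal P$ form an edge of $T$. This includes weighted adjacency and signless Laplacian tensors. Then $\Lambda\le(m-1)s$.

To see this, note that an open chain assigns an edge to each $i\in I$. Every edge contains a vertex to which it is not assigned, since otherwise the walk could not leave it. Each step within the edge reaches that vertex with probability $1/d$, so the walk uses the edge for at most $d$ consecutive steps on average. The successive edges and their linking vertices form a nonbacktracking walk in the incidence tree. Hence at most $s$ edges are used.

**Example 3.** Let $n=2$, $a_{12\cdots2}=2$ and $a_{21\cdots1}=1/2$, with all other entries zero. Then $\rho=\Lambda=1$ and $R=2$. The iteration is linear in $\exp(y_1)$ and $\exp(y_2)$, and solving it gives

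$$\bar r^{(k)}=\frac{1+s_k}{1-s_k},\qquad s_k=\frac13\Big(1-\frac{4\gamma}{(1+\gamma)^2}\Big)^{k/2}.$$

Halving the error takes of the order of $(1+\gamma)^2/\gamma$ steps, both as $\gamma\to0$ and as $\gamma\to\infty$. The dependence on the shift in Theorem 3 is therefore correct at both ends, apart from the logarithm.

## 5. Conclusions

For the upper estimate $\bar r^{(k)}$, the worst-case cost of the diagonal similarity algorithm on any pattern is its open chain length divided by the accuracy, up to a logarithm of the accuracy. The shift $\gamma=R$ is optimal in this worst-case sense, up to the same logarithm, among all rules with nonnegative shifts. This gives a worst-case answer to the shift question of [9], although another shift may be faster on a particular tensor.

No bound of this kind holds for the smallest slice sum, which can be almost stationary for arbitrarily long on a nearly diagonal tensor. The exponential lower bound concerns this iteration only, since the ellipsoid method approximates $\rho$ in polynomial time for weakly irreducible tensors [14]. The constant $1800$ has not been optimized. We have not determined whether the logarithm in Theorem 3 can be removed.
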